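# In Nested LQG Control, the Costs of a Unit Delay and of a Missing Back Channel Add to Within a Product of Two Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-horizon LQG control of a nested (lower block triangular) plant by two players. The $(1,\infty)$ information sharing pattern falls short of the centralized one in two ways: the forward link has a unit delay, and the backward link is absent. We ask whether the two resulting losses add. We prove that they do, up to a relative error of at most $\alpha\beta$. Here $\alpha<1$ measures how the cost couples the players' inputs, and $\beta<1$ measures how their observations are correlated. Both are computed from standard Riccati recursions. The bound is sharp, and the optimal inputs obey a superposition rule with the same error. State feedback and noisy output feedback are both treated. Under state feedback the noise need not be Gaussian, and $\beta$ is then a maximal correlation. For partially nested LQG networks of any size, we obtain addition rules whose constants depend only on two analogous correlations.

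## I. Introduction

A designer of a networked control system must decide which links to build and how fast to make them. The optimal cost can often be computed for each candidate architecture, but the number of candidates grows exponentially with the number of links [1]. It is therefore useful to know when links can be priced one at a time.

Radner [2] proved that static Gaussian teams with quadratic cost have linear optimal laws. Witsenhausen [3] showed that this fails for dynamic teams, and Ho and Chu [4] recovered it under partial nestedness. Explicit solutions are now known for several two-player patterns. Write $(d_{12},d_{21})$ for the delays from Player 1 to Player 2 and back. The $(1,1)$ pattern was treated in [5], the $(0,\infty)$ pattern in [6], and state-feedback networks with independent noises in [7]. Nayyar, Kalathil and Jain [8] studied the $(1,\infty)$ and $(1,0)$ patterns with correlated noise. They noticed that one part of their $(1,\infty)$ controller looks like the $(1,0)$ controller and the other like the $(0,\infty)$ controller.

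That resemblance suggests a quantitative question. If $J$ denotes the optimal cost, how close is
$$J(1,\infty)-J(0,0)\qquad\text{to}\qquad \big[J(1,0)-J(0,0)\big]+\big[J(0,\infty)-J(0,0)\big]\,?$$

Under state feedback with independent subsystem noises the two are equal, because the problem splits by noise source as in [7]. The other closely related results are mostly negative. Kashyap and Lessard [9, Theorem 17 and Remark 18] compute the costs of a uniform delay and of removed links for dynamically decoupled agents, and point out that the two are not independent. Summers, Li and Kamgarpour [10] show that the cost of a static team is in general neither submodular nor supermodular in its links. An exact rule for combining delay with locality appears in [11], but it concerns a tracking problem in which all readings are delayed equally. We know of no earlier bound on how much the two directions of a channel interact. Table I summarizes the situation.

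| Setting | Literature | How losses combine |
|---|---|---|
| nested plant, state feedback, independent noises | follows from [7] | exactly additive |
| decoupled agents, uniform delay | [9] | not independent |
| static Gaussian teams | [10] | not sub- or supermodular |
| nested plant, state feedback, dependent non-Gaussian noises | here | additive within $\alpha\beta$, sharp |
| nested plant, Gaussian output feedback | here | additive within $\alpha\beta$, sharp |
| partially nested Gaussian networks | here | constants depend only on $\alpha,\beta$ |

*Table I. Results on the combined effect of several information constraints.*

In this paper we show that the relative error in the question above is at most the *product* of a control correlation and an observation correlation. If each is $0.3$, the losses add to within 9%, whatever the dimensions and the horizon. The main step is an inequality for angles in a tensor product (Lemma 2). The other tools are classical: the geometry of two subspaces [12], the dilation of a contraction [13], Arveson's distance formula [14], and Bradley's averaging over random signs [15]. The controller formulas of [8] are not used.

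## II. The $(1,\infty)$ information sharing pattern

### State-feedback case

The plant is that of [8]:
$$x(t+1)=\begin{bmatrix}A_{11}&0\\A_{21}&A_{22}\end{bmatrix}x(t)+\begin{bmatrix}B_{11}&0\\B_{21}&B_{22}\end{bmatrix}u(t)+v(t),\qquad 0\le t<N. \tag{1}$$
Player $i$ chooses $u_i$ and measures $y_i=x_i$. Put $\xi(0)=x(0)$ and $\xi(t)=v(t-1)$. The vectors $\xi(0),\dots,\xi(N)$ are independent, with zero mean and finite second moments. They need not be Gaussian, and the blocks $\xi_1(t),\xi_2(t)$ may be dependent. With $Q,R,S\succ0$, the players minimize
$$\mathbb E\Big[\sum_{t=0}^{N-1}\big(x(t)'Qx(t)+u(t)'Ru(t)\big)+x(N)'Sx(N)\Big]. \tag{2}$$

For $a\in\{0,1\}$ and $d\in\{0,1,\dots,\infty\}$, the pattern $(a,d)$ is
$$\mathcal F_1(t)=\sigma\{y_1(0{:}t),\,y_2(0{:}t-d)\},\qquad \mathcal F_2(t)=\sigma\{y_1(0{:}t-a),\,y_2(0{:}t)\}. \tag{3}$$
Sending inputs over the same links would add no information. All measurable laws with square-integrable inputs are allowed. Denote the optimal cost by $J(a,d)$ and the optimal input process by $u^{a,d}$.

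#### 1) Reduction to a projection

For a deterministic input sequence $u$, let $u'\mathbf Hu$ be the value of (2) with zero initial state and no noise. Then $\mathbf H\succ0$. Let $\mathcal U$ be the space of input sequences with this inner product. Let $\mathcal U_i(t)$ consist of the sequences in which only Player $i$ acts, and only from time $t$ on. Thus $\mathcal U_i(t)=\{0\}$ for $t\ge N$.

Random inputs form the Hilbert space $\mathcal U\otimes L^2$, with $\|u\|^2=\mathbb E[u'\mathbf Hu]$. Write $x^0$ and $\eta$ for the state and the measurement under zero input. The next statement is the static reduction of [4].

**Proposition 1.** *Under every law, the $\sigma$-fields (3) are unchanged when $y$ is replaced by $\eta$. The cost equals $\|u-z\|^2$ plus a constant, where $z$ is linear in $\xi$ and neither $z$ nor the constant depends on the pattern. Hence $u^{a,d}$ is the orthogonal projection of $z$ onto a closed subspace.*

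*Proof.* The difference $y_1(s)-\eta_1(s)$ is a function of $u_1(0{:}s-1)$, and $y_2(s)-\eta_2(s)$ is a function of $u(0{:}s-1)$. Since $a\le1$, a player who knows $y_j(s)$ also knows all the data on which the corresponding inputs were based. The first claim follows by induction on $s$. The second follows by completing the square in (2). ∎

For $0\le d<d'\le\infty$, define the forward, backward and joint losses
$$\Delta_1=J(1,d)-J(0,d),\qquad \Delta_2=J(0,d')-J(0,d),\qquad \Delta=J(1,d')-J(0,d).$$
The question of Section I is the case $d=0$, $d'=\infty$. By Proposition 1, $\Delta=\|u^{1,d'}-u^{0,d}\|^2$.

**Definition 1.** The two links are *$\rho$-additive* if, for all $d<d'$,
$$|\Delta-\Delta_1-\Delta_2|\le\rho\,\Delta, \tag{4}$$
$$\Big|\sqrt{\Delta_1\Delta_2}-\sqrt{(\Delta-\Delta_1)(\Delta-\Delta_2)}\Big|\le\rho\,\Delta, \tag{5}$$
$$\big\|u^{1,d'}-\big(u^{1,d}+u^{0,d'}-u^{0,d}\big)\big\|\le\rho\,\big\|u^{1,d'}-u^{0,d}\big\|. \tag{6}$$

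For $\rho<1$, inequality (4) places $\Delta$ between $(\Delta_1+\Delta_2)/(1+\rho)$ and $(\Delta_1+\Delta_2)/(1-\rho)$. Inequality (5) refines (4) when the two losses are unequal. Inequality (6) says that the $(1,\infty)$ input is nearly a superposition of the inputs for the three simpler patterns.

#### 2) The angle between the two links

For closed subspaces of a real Hilbert space, put
$$c(\mathcal M,\mathcal N)=\sup\{\langle m,n\rangle: m\in\mathcal M,\ n\in\mathcal N,\ \|m\|,\|n\|\le1\},\qquad \kappa(\rho)=\frac{1+\rho}{1-\rho}.$$
Expanding the squares shows that, for $0\le\rho<1$,
$$c(\mathcal M,\mathcal N)\le\rho\iff\|m-n\|^2\le\kappa(\rho)\|m+n\|^2\ \text{ for all }m\in\mathcal M,\ n\in\mathcal N. \tag{7}$$

We need three lemmas, all proved in the Appendix. The first is standard two-subspace geometry, and reduces additivity to an angle.

**Lemma 1.** *Let $u^{1,d'},u^{1,d},u^{0,d'},u^{0,d}$ be the projections of $z$ onto closed subspaces $\mathcal S_0$, $\mathcal S_1$, $\mathcal S_2$ and $\mathcal S_1+\mathcal S_2$, respectively, where $\mathcal S_0\subseteq\mathcal S_1\cap\mathcal S_2$. If $c(\mathcal S_1\ominus\mathcal S_0,\mathcal S_2\ominus\mathcal S_0)\le\rho<1$, then (4)–(6) hold.*

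A linear control law has four blocks, indexed by who acts and whose measurement is used. The two links occupy opposite corners. The next lemma bounds the angle between these corners after an arbitrary part of each block has been re-optimized.

**Lemma 2.** *Let $\mathcal A_1,\mathcal A_2$ and $\mathcal B_1,\mathcal B_2$ be pairs of closed subspaces of two Hilbert spaces, with $c(\mathcal A_1,\mathcal A_2)\le\alpha<1$ and $c(\mathcal B_1,\mathcal B_2)\le\beta<1$. Let $\mathcal D_{ij}\subseteq\mathcal A_i\otimes\mathcal B_j$ be any closed subspaces, and let $\Pi$ project onto the orthogonal complement of their sum. Then*
$$|\langle\Pi p,\Pi q\rangle|\le\alpha\beta\,\|\Pi p\|\,\|\Pi q\|\qquad\text{for all }p\in\mathcal A_1\otimes\mathcal B_2,\ q\in\mathcal A_2\otimes\mathcal B_1 .$$

Changing signs and using (7) gives only $\min(\alpha,\beta)$. The point of the lemma is that the product survives the projection, although each diagonal corner can be correlated with both links at first order.

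For an unstable plant, the cosine between the players' raw input spaces can tend to one as $N$ grows. The third lemma supplies better coordinates that respect causality.

**Lemma 3.** *Let $\mathcal E,\mathcal G$ be finite-dimensional subspaces with $\mathcal E\cap\mathcal G=\{0\}$. Let $\mathcal E_t\subseteq\mathcal E$ and $\mathcal G_t\subseteq\mathcal G$ be finite chains of subspaces, both increasing or both decreasing. Suppose that $0\le\gamma<1$ and*
$$\operatorname{dist}(e,\mathcal E_t+\mathcal G_t)^2\ge(1-\gamma^2)\|e\|^2\qquad\text{for all $t$ and all }e\in\mathcal E\ominus\mathcal E_t. \tag{8}$$
*Then some linear map $L:\mathcal G\to\mathcal E$ satisfies $L\mathcal G_t\subseteq\mathcal E_t$ for all $t$ and $c(\mathcal E,(I+L)\mathcal G)\le\gamma$.*

#### 3) Deriving the bound

Let $P(N)=S$ and
$$H(t)=R+B'P(t+1)B,\qquad P(t)=Q+A'P(t+1)A-A'P(t+1)BH(t)^{-1}B'P(t+1)A.$$
Define $\tilde H(t)$ and $\tilde P(t)$ by the same recursion with data $(A_{22},B_{22},Q_{22},R_{22},S_{22})$. Let $\alpha(t)\in[0,1)$ be the smallest number such that
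$$H_{22}(t)-H_{21}(t)H_{11}(t)^{-1}H_{12}(t)\succeq(1-\alpha(t)^2)\,\tilde H(t).$$
Thus $\alpha(t)^2$ is the largest fraction of the cost of an error in $u_2(t)$ that Player 1's help can remove.

Let $\mathcal B_j(t)$ be the space of zero-mean, square-integrable functions of $\xi_j(t)$. Then $\beta(t)=c(\mathcal B_1(t),\mathcal B_2(t))$ is the maximal correlation of the two noises. For Gaussian noise it is their largest canonical correlation [16].

**Theorem 1.** *For the state-feedback problem (1)–(3), suppose that $\beta(t)<1$ for all $t<N$. Then the two links are $\rho$-additive with $\rho=\max_{t<N}\alpha(t)\beta(t)$.*

See the Appendix for the proof.

**Remark 1.** For non-Gaussian noise the optimal laws may be nonlinear. Theorem 1 concerns these true optima.

### Output-feedback case

Now let $y(t)=Cx(t)+w(t)$, with $C$ lower block triangular. Assume that $x(0)$ and all $v(t)$ and $w(t)$ are independent and zero-mean Gaussian. Their covariances are positive definite, and those of $v$ and $w$ do not depend on $t$. Proposition 1 holds with the same proof.

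For $\zeta=(x_2,u_2)$, put $x=(0,x_2)$ and $u=(u_1,u_2)$, and define
$$\begin{aligned}
\zeta'M(t)\zeta&=\min_{u_1}\big\{x'Qx+u'Ru+(Ax+Bu)'P(t+1)(Ax+Bu)\big\},\\
\zeta'\tilde M(t)\zeta&=x_2'Q_{22}x_2+u_2'R_{22}u_2+(A_{22}x_2+B_{22}u_2)'\tilde P(t+1)(A_{22}x_2+B_{22}u_2).
\end{aligned}$$
These are the costs-to-go of a perturbation in block 2, with and without Player 1's help. Dually, for $\chi(t)=(x_1^0(t),\eta_1(t))$, define
$$T(t)=\operatorname{Cov}[\chi(t)\mid\eta_1(0{:}t-1)],\qquad \overline T(t)=\operatorname{Cov}[\chi(t)\mid\eta_1(0{:}t-1),\eta_2(0{:}t)].$$
These are the uncertainties about block 1, without and with Player 2's data. They come from the Kalman filters for block 1 and for the whole plant. Let $\alpha,\beta\in[0,1)$ be the smallest numbers such that
$$M(t)\succeq(1-\alpha^2)\tilde M(t),\qquad \overline T(t)\succeq(1-\beta^2)T(t)\qquad\text{for all }t<N. \tag{9}$$

**Theorem 2.** *For the Gaussian output-feedback problem, the two links are $\alpha\beta$-additive. If $(A_{22},B_{22})$ is stabilizable, then $\alpha$ is bounded away from one uniformly in $N$. If $(C_{11},A_{11})$ is detectable, the same holds for $\beta$.*

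The next theorem shows that, up to closure, (5) is the only constraint on the relative sizes of the three losses.

**Theorem 3.** *Fix $N\ge1$ and $\alpha_0,\beta_0\in(0,1)$, and take $d=0$, $d'=\infty$. In either feedback case, consider all Gaussian problems with $\Delta>0$ whose control correlations ($\alpha(t)$ or $\alpha$) are at most $\alpha_0$ and whose observation correlations ($\beta(t)$ or $\beta$) are at most $\beta_0$. The closure of the set of their pairs $(\Delta_1/\Delta,\Delta_2/\Delta)$ is*
$$\Big\{(p,q)\in[0,1]^2:\ \big|\sqrt{pq}-\sqrt{(1-p)(1-q)}\big|\le\alpha_0\beta_0\Big\}.$$
*Scalar subsystems suffice.*

Both proofs are given in the Appendix.

**Remark 2.** The region contains the points $p=q=(1\pm\alpha_0\beta_0)/2$. So the joint loss can be either larger or smaller than the sum of the separate losses, and (4) is sharp on both sides. Since (6) implies (4), it is sharp as well.

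## III. Information sharing patterns with many players

Consider $n$ players and an arbitrary plant
$$x(t+1)=Ax(t)+\sum_iB_iu_i(t)+v(t),\qquad y_j(t)=C_jx(t)+w_j(t),$$
with cost (2) and Gaussian noise as in the output-feedback case. At time $t$, Player $i$ knows $y_j(0{:}t-d_{ji})$ for each $j$, where $d_{ii}=0$. A pattern is *partially nested* if a player who knows $y_j(s)$ also has the time-$r$ data of Player $k$ whenever $r<s$ and $C_jA^{s-r-1}B_k\ne0$.

Fix a reference pattern and a set $\mathcal L$ of links $j\to i$. Assign to each link in $\mathcal L$ a larger delay, possibly infinite. For $\mathcal L'\subseteq\mathcal L$, let $\Delta(\mathcal L')$ be the increase in optimal cost when exactly the links in $\mathcal L'$ are slowed. Write $\mathcal L_{\to i}$ for the links of $\mathcal L$ with receiver $i$, and $\mathcal L_{j\to}$ for those with sender $j$.

A positive definite matrix whose coordinates are assigned to players defines an inner product. Its *coupling* is the largest cosine between the coordinate subspace of a set of players and that of the remaining players. In this section $\alpha$ is the coupling of $\mathbf H$, and $\beta$ is the coupling of $\mathbf\Sigma=\operatorname{Cov}[\eta(0{:}N-1)]$.

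**Theorem 4.** *Suppose that the reference pattern, and each pattern whose cost appears in the inequality concerned, is partially nested.*

*(a) Let $\mathcal L_1,\dots,\mathcal L_k$ partition $\mathcal L$, so that links in different parts have different senders and different receivers. Then*
$$\frac{1-\alpha\beta}{1+\alpha\beta}\sum_l\Delta(\mathcal L_l)\le\Delta(\mathcal L)\le\frac{1+\alpha\beta}{1-\alpha\beta}\sum_l\Delta(\mathcal L_l).$$
*If $k=2$, then also $|\Delta(\mathcal L)-\Delta(\mathcal L_1)-\Delta(\mathcal L_2)|\le\alpha\beta\,\Delta(\mathcal L)$.*

*(b) For every $\mathcal L$,*
$$\Big|\Delta(\mathcal L)-\sum_i\Delta(\mathcal L_{\to i})-\sum_j\Delta(\mathcal L_{j\to})+\sum_{\ell\in\mathcal L}\Delta(\{\ell\})\Big|\le\frac{12\,\alpha\beta(1+\alpha)(1+\beta)}{(1-\alpha)^2(1-\beta)^2}\,\Delta(\mathcal L).$$

*(c) If all delays, before and after slowing, are $0$ or $1$, then partial nestedness holds for every plant. In this case (a) and (b) also hold with $\alpha$ the largest coupling of the matrices $H(t)$, and $\beta$ the largest coupling of the innovation covariances $\operatorname{Cov}[\eta(t)\mid\eta(0{:}t-1)]$.*

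The Appendix contains the proof.

**Remark 3.** Part (a) covers the links of a chain $1\to2\to\dots\to n$ or of a directed ring. For part (b), take a centralized reference pattern and slow some links by one step. Every pattern in the three sums then has totally ordered information, as the $(1,0)$ pattern does. So for weak couplings, the loss of any pattern of zero and unit delays is determined by classical problems, up to a relative error $O(\alpha\beta)$.

## IV. Future Work

We do not claim that the constants in Theorem 4(b), or in Theorem 4(a) for $k>2$, are best possible. For longer delays, the couplings in Theorem 4 may approach one as the horizon grows, and a network version of Lemma 3 would be useful. Output feedback with non-Gaussian noise is not covered by our results.

## Appendix: Proofs of Theorems and Lemmas

### Proof of Lemma 1

Put $\mathcal M_i=\mathcal S_i\ominus\mathcal S_0$ and $\mathcal M=\mathcal M_1+\mathcal M_2$, and let $\Pi_i$ project $\mathcal M$ onto $\mathcal M_i$. Consider the map $\Phi(m_1,m_2)=m_1+m_2$ from the external direct sum onto $\mathcal M$. The spectrum of $\Phi^*\Phi$ lies in $[1-\rho,1+\rho]$. Hence $\Phi$ is invertible, and $\Phi\Phi^*=\Pi_1+\Pi_2$ has the same spectrum. Therefore
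$$\|I-\Pi_1-\Pi_2\|\le\rho\quad\text{on }\mathcal M. \tag{10}$$

Let $e=u^{0,d}-u^{1,d'}\in\mathcal M$. Then $\Pi_1e=u^{1,d}-u^{1,d'}$ and $\Pi_2e=u^{0,d'}-u^{1,d'}$, while $\Delta=\|e\|^2$ and $\Delta_i=\|e-\Pi_ie\|^2$. Applying (10) to $e$ gives (6). Taking the inner product with $e$ gives (4).

For (5), assume $e\neq0$ and write $\Delta_i=\Delta\sin^2\theta_i$ with $\theta_i\in[0,\pi/2]$. We must show that $|\cos(\theta_1+\theta_2)|\le\rho$.

If $\theta_1+\theta_2<\pi/2$, the nonzero vectors $\Pi_1e$ and $\Pi_2e$ make an angle of at most $\theta_1+\theta_2$. Hence $\cos(\theta_1+\theta_2)\le\rho$.

If $\theta_1+\theta_2>\pi/2$, the nonzero vectors $e-\Pi_1e$ and $e-\Pi_2e$ make an angle of at most $\pi-\theta_1-\theta_2$. Their cosine is at most $\rho$ by (10), because $(I-\Pi_1)(I-\Pi_2)=(I-\Pi_1)(I-\Pi_1-\Pi_2)$. Hence $-\cos(\theta_1+\theta_2)\le\rho$. ∎

### Proof of Lemma 2

We first enlarge the spaces so that all principal angles in each pair are equal. In the enlarged spaces, the projection of one corner onto the opposite corner can be computed exactly.

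*Step 1: dilation.* The projection from $\mathcal A_2$ to $\mathcal A_1$ equals $\alpha X$ for some contraction $X$. Define isometries $\phi_i$ from $\mathcal A_i$ into the external direct sum $\mathcal K_A=\mathcal A_1\oplus\mathcal A_2$ by
$$\phi_1a=(a,0),\qquad \phi_2a=\big(Xa,(I-X^*X)^{1/2}a\big).$$
Then $\langle a_1,a_2\rangle=\alpha\langle\phi_1a_1,\phi_2a_2\rangle$ for $a_i\in\mathcal A_i$. Define $\psi_j:\mathcal B_j\to\mathcal K_B$ in the same way with $\beta$, and put $\mathcal K=\mathcal K_A\otimes\mathcal K_B$.

The maps $\phi_i\otimes\psi_j$ embed the sum of the four corners isometrically in $\mathcal K^4$, equipped with the norm
$$\|(q_{ij})\|^2=\sum_{i,j,k,l}\alpha^{|i-k|}\beta^{|j-l|}\langle q_{ij},q_{kl}\rangle_{\mathcal K}, \tag{11}$$
where $0^0=1$. Since $\alpha,\beta<1$, this norm is equivalent to the usual one. In particular, sums of closed subspaces of distinct corners are closed. It suffices to prove the lemma in $\mathcal K^4$, where every corner is a full copy of $\mathcal K$.

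*Step 2: the case $\mathcal D_{12}=\mathcal D_{21}=\{0\}$.* Regard $\mathcal D_{11}$ and $\mathcal D_{22}$ as subspaces of $\mathcal K$, with orthogonal projections $\Pi_1$ and $\Pi_2$. Put $Z=\Pi_1+\Pi_2-I$, so that $\|Z\|\le1$.

For $q\in\mathcal K$, let $[q]_{12}$ and $[q]_{21}$ be the results of placing $q$ in the indicated corner and applying $\Pi$. By the equivalence of norms, these maps are isomorphisms of $\mathcal K$ onto closed subspaces $\mathcal N_{12}$ and $\mathcal N_{21}$.

Fix $q_{21}=q$ and minimize (11) over $q_{11}\in\mathcal D_{11}$, $q_{22}\in\mathcal D_{22}$ and $q_{12}\in\mathcal K$. The optimality conditions are $\Pi_1\lambda_{11}=0$, $\Pi_2\lambda_{22}=0$ and $\lambda_{12}=0$, where
$$\begin{aligned}
\lambda_{11}&=q_{11}+\beta q_{12}+\alpha q+\alpha\beta q_{22},\\
\lambda_{12}&=\beta q_{11}+q_{12}+\alpha\beta q+\alpha q_{22},\\
\lambda_{22}&=\alpha\beta q_{11}+\alpha q_{12}+\beta q+q_{22}.
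\end{aligned}$$
Now
$$\lambda_{11}-\beta\lambda_{12}=(1-\beta^2)(q_{11}+\alpha q),\qquad \lambda_{22}-\alpha\lambda_{12}=(1-\alpha^2)(q_{22}+\beta q).$$
Hence $q_{11}=-\alpha\Pi_1q$ and $q_{22}=-\beta\Pi_2q$. The equation $\lambda_{12}=0$ then gives $q_{12}=\alpha\beta Zq$.

So the orthogonal projection $G:\mathcal N_{21}\to\mathcal N_{12}$ satisfies $G[q]_{21}=-\alpha\beta[Zq]_{12}$. Exchanging the labels 1 and 2 in both indices preserves (11) and $Z$, so $G^*[q]_{12}=-\alpha\beta[Zq]_{21}$. The self-adjoint operator $G^*G$ is therefore similar to $\alpha^2\beta^2Z^2$. Its norm equals its spectral radius, and so $c(\mathcal N_{12},\mathcal N_{21})=\|G\|\le\alpha\beta$.

*Step 3: the general case.* Let $\Pi_0$ be the projection $\Pi$ of Step 2. By (7),
$$\|\Pi_0(p-q)\|^2\le\kappa(\alpha\beta)\|\Pi_0(p+q)\|^2$$
for all $p$ in corner $(1,2)$ and $q$ in corner $(2,1)$. Take the infimum of each side over the cosets $p+\mathcal D_{12}$ and $q+\mathcal D_{21}$. This gives the same inequality with $\Pi$ in place of $\Pi_0$, and (7) completes the proof. ∎

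### Proof of Lemma 3

Give $\mathcal G$ the Euclidean norm $|g|=\operatorname{dist}(g,\mathcal E)$. Let $Xg$ be the orthogonal projection of $g$ onto $\mathcal E$, and let $\Pi_t$ project onto $\mathcal E_t$.

For $g\in\mathcal G_t$, put $\tilde g=g-\Pi_tg\in\mathcal E_t+\mathcal G_t$. Its projection onto $\mathcal E$ is $e=(I-\Pi_t)Xg\in\mathcal E\ominus\mathcal E_t$, and $\|\tilde g\|^2=\|e\|^2+|g|^2$. By (8), $\|e\|^2=\langle e,\tilde g\rangle\le\gamma\|e\|\|\tilde g\|$. Hence $\|e\|\le\tau|g|$, where $\tau=\gamma/\sqrt{1-\gamma^2}$.

Arveson's distance formula [14], for an operator $X$ between Euclidean spaces carrying two such chains, states that
$$\min\{\|X+L\|:\ L\mathcal G_t\subseteq\mathcal E_t\text{ for all }t\}=\max_t\big\|(I-\Pi_t)X|_{\mathcal G_t}\big\|.$$
(The two-space form follows by using the nest $\mathcal G_t\oplus\mathcal E_t$.) The right side is at most $\tau$. For a minimizing $L$, the vector $g+Lg$ has a component of norm at most $\tau|g|$ in $\mathcal E$, and a component of norm $|g|$ orthogonal to $\mathcal E$. Its cosine with $\mathcal E$ is at most $\tau/\sqrt{1+\tau^2}=\gamma$. ∎

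### Proof of Theorem 1

*Step 1: optimal inputs are sums of functions of single noise blocks.* We have $\xi(0)=\eta(0)$ and $\xi(t)=\eta(t)-A\eta(t-1)$. Since $A_{12}=0$ and $a\le1$, we may replace $\eta$ by $\xi$ in the $\sigma$-fields of Proposition 1. Define $\mathcal S(a,d)=\bigoplus_{t<N}\mathcal S_t(a,d)$, where
$$\mathcal S_t(a,d)=\big[\mathcal U_1(t)+\mathcal U_2(t+a)\big]\otimes\mathcal B_1(t)+\big[\mathcal U_1(t+d)+\mathcal U_2(t)\big]\otimes\mathcal B_2(t).$$
Each summand is closed because $\beta(t)<1$. Different summands are orthogonal by independence, and all their elements are admissible inputs.

Let $u$ be the projection of $z$ onto $\mathcal S(a,d)$. Let $r$ be a coordinate of $\mathbf H(u-z)$ corresponding to $u_i(t)$. Then $r\in\sum_{j,s}\mathcal B_j(s)$. Let $\mathcal B'$ be the sum of those $\mathcal B_j(s)$ for which $\xi_j(s)$ is among the generators of $\mathcal F_i(t)$. Since $u$ is a projection, $r\perp\mathcal B'$.

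For $b\in\mathcal B_j(s)$, independence across time leaves three possibilities for $\mathbb E[b\mid\mathcal F_i(t)]$. It is $b$ if $\xi_j(s)$ is a generator. It is $\mathbb E[b\mid\xi_{3-j}(s)]$ if only the other block is a generator. Otherwise it is zero. In each case it lies in $\mathcal B'$.

Thus $\mathbb E[r\mid\mathcal F_i(t)]$ lies in $\mathcal B'$ and is orthogonal to $r$, so it vanishes. It follows that $u-z$ is orthogonal to every admissible input, and $u=u^{a,d}$.

*Step 2: the control angle.* Fix $t$ and let $e\in\mathcal U_2(t)\ominus\mathcal U_2(t+1)$ have value $h$ at time $t$. The sequence $e$ has least norm in $e+\mathcal U_2(t+1)$, and it leaves $x_1$ at zero. Dynamic programming gives
$$\|e\|^2=h'\tilde H(t)h,\qquad \operatorname{dist}\big(e,\mathcal U_2(t+1)+\mathcal U_1(t)\big)^2=h'\big(H_{22}-H_{21}H_{11}^{-1}H_{12}\big)(t)\,h.$$
Apply Lemma 3 with $\mathcal E=\mathcal U_2(t)$ and the one-element chains $\mathcal E_t=\mathcal U_2(t+1)$ and $\mathcal G_t=\mathcal G=\mathcal U_1(t)$. We obtain $L:\mathcal U_1(t)\to\mathcal U_2(t+1)$ such that $\mathcal A_1=(I+L)\mathcal U_1(t)$ and $\mathcal A_2=\mathcal U_2(t)$ have cosine at most $\alpha(t)$.

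*Step 3: the corners.* Since $a\le1$, the range of $L$ lies in $\mathcal U_2(t+a)$. Hence
$$\mathcal S_t(a,d)=\mathcal A_1\otimes\mathcal B_1(t)+\mathcal U_2(t+a)\otimes\mathcal B_1(t)+\big[(I+L)\mathcal U_1(t+d)\big]\otimes\mathcal B_2(t)+\mathcal A_2\otimes\mathcal B_2(t).$$
Here $a$ affects only corner $(2,1)$, and $d$ only corner $(1,2)$. Take the $\mathcal D_{ij}$ in Lemma 2 to be the four terms of $\mathcal S_t(1,d')$. Then
$$c\big(\mathcal S_t(1,d)\ominus\mathcal S_t(1,d'),\ \mathcal S_t(0,d')\ominus\mathcal S_t(1,d')\big)\le\alpha(t)\beta(t).$$
Spaces with different $t$ are orthogonal, so the cosine between the direct sums is at most $\rho$. Finally, $\mathcal S(0,d)=\mathcal S(1,d)+\mathcal S(0,d')$, and Lemma 1 applies. ∎

### Proof of Theorem 2

By Proposition 1 and Radner's theorem [2], the optimal input is linear, $u=\mathbf F\eta$. Order the coordinates by player. Say that a matrix indexed by times has *delay $k$* if its $(t,s)$ block vanishes for $s>t-k$. The pattern $(a,d)$ requires delay $0$ of $\mathbf F_{11}$ and $\mathbf F_{22}$, delay $a$ of $\mathbf F_{21}$, and delay $d$ of $\mathbf F_{12}$. Let $\mathcal S(a,d)$ be the resulting space of inputs.

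*Step 1: input coordinates.* Let $e\in\mathcal U_2(0)\ominus\mathcal U_2(t+1)$, and apply it to the noise-free plant at rest. Then $x_1\equiv0$. Let $k\ge0$ be the cost incurred before time $t$, and put $\zeta=(x_2(t),u_2(t))$. As $e$ has least norm in $e+\mathcal U_2(t+1)$, dynamic programming gives
$$\|e\|^2=k+\zeta'\tilde M(t)\zeta,\qquad \operatorname{dist}\big(e,\mathcal U_2(t+1)+\mathcal U_1(t)\big)^2=k+\zeta'M(t)\zeta .$$
By (9), condition (8) holds with $\gamma=\alpha$, $\mathcal E_t=\mathcal U_2(t+1)$ and $\mathcal G_t=\mathcal U_1(t)$. Lemma 3 gives a matrix $L$ of delay $1$ such that $\mathcal A_1=(I+L)\mathcal U_1(0)$ and $\mathcal A_2=\mathcal U_2(0)$ have cosine at most $\alpha$.

*Step 2: observation coordinates.* Let $\mathcal Y_j(t)\subset L^2$ be spanned by the coordinates of $\eta_j(0{:}t)$. All coordinates of $\eta$ are linearly independent, because $w$ has positive definite covariance.

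Let $e\in\mathcal Y_1(N-1)\ominus\mathcal Y_1(t-1)$. Since $A_{12}=0$ and $C_{12}=0$, we can write $e=h'\chi(t)+\nu$ modulo $\mathcal Y_1(t-1)$. Here $\nu$ is linear in the $v(s)$ with $s\ge t$ and the $w(s)$ with $s>t$. Thus $\nu$ is independent of $(\chi(t),\eta(0{:}t))$, and
$$\|e\|^2=\|\nu\|^2+h'T(t)h,\qquad \operatorname{dist}\big(e,\mathcal Y_1(t-1)+\mathcal Y_2(t)\big)^2=\|\nu\|^2+h'\overline T(t)h.$$
So (8) holds with $\gamma=\beta$, $\mathcal E_t=\mathcal Y_1(t-1)$ and $\mathcal G_t=\mathcal Y_2(t)$. Lemma 3 gives a matrix $\Lambda$ of delay $1$ with the following property. The space $\mathcal B_1$ spanned by $\eta_1$ and the space $\mathcal B_2$ spanned by $\eta_2+\Lambda\eta_1$ have cosine at most $\beta$.

*Step 3: the corners.* Write
$$\mathbf F=\begin{bmatrix}I&0\\L&I\end{bmatrix}\overline{\mathbf F}\begin{bmatrix}I&0\\\Lambda&I\end{bmatrix}.$$
The block $\overline{\mathbf F}_{ij}$ describes the component of $u$ in $\mathcal A_i\otimes\mathcal B_j$. Multiplying a causal matrix by either outer factor, or by its inverse, leaves the $(1,2)$ block unchanged and adds only terms of delay $1$ to the other blocks. Since $a\le1$, the matrix $\mathbf F$ obeys the pattern $(a,d)$ if and only if $\overline{\mathbf F}$ does.

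Hence $\mathcal S(a,d)$ is a sum of subspaces of the four corners, with $a$ affecting only corner $(2,1)$ and $d$ only corner $(1,2)$. Lemmas 2 and 1 give $\alpha\beta$-additivity.

*Step 4: uniformity in $N$.* We have $M(t)\succeq\min\{\lambda_{\min}(Q),\lambda_{\min}(R)\}I$. Stabilizability of $(A_{22},B_{22})$ bounds $\tilde P(t)$, and hence $\tilde M(t)$, uniformly in $t$ and $N$. This proves the claim about $\alpha$.

Detectability of $(C_{11},A_{11})$ bounds $T(t)$ uniformly. Also $\overline T(0)\succ0$. For $t\ge1$, conditioning further on $x^0(t-1)$ gives
$$\overline T(t)\succeq\operatorname{Cov}\big[(v_1,\,C_{11}v_1+w_1)\mid C_{21}v_1+C_{22}v_2+w_2\big],$$
with $v=v(t-1)$ and $w=w(t)$. The right side is a fixed positive definite matrix. This proves the claim about $\beta$. ∎

### Proof of Theorem 3

Theorems 1 and 2 give one inclusion. For the other, we solve a static problem and then obtain it as a limit of nested plants.

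Write $p=\cos^2\theta_1$ and $q=\cos^2\theta_2$ with $\theta_i\in[0,\pi/2]$, and put $r=\cos(\theta_1+\theta_2)$. The region is $|r|\le\alpha_0\beta_0$, and points with strict inequality are dense in it. For such a point write $r=r_1r_2$, with $|r_1|<\alpha_0$ and $|r_2|<\beta_0$. Set
$$R=\begin{bmatrix}1&r_1\\r_1&1\end{bmatrix},\qquad \Sigma=\begin{bmatrix}1&r_2\\r_2&1\end{bmatrix},\qquad K=\begin{bmatrix}0&\cos\theta_2\\\cos\theta_1&K_{22}\end{bmatrix}.$$

Consider minimizing $\operatorname{tr}[(F-K)'R(F-K)\Sigma]$ over $2\times2$ matrices $F$. On the entries $(2,1)$ and $(1,2)$, the inverse of $R\otimes\Sigma$ has principal submatrix $\mu^{-1}\left[\begin{smallmatrix}1&r\\r&1\end{smallmatrix}\right]$, where $\mu=(1-r_1^2)(1-r_2^2)$. The constraint $F_{21}=0$ therefore costs $\mu p$, and $F_{12}=0$ costs $\mu q$. Together they cost
$$\mu\,\frac{\cos^2\theta_1+\cos^2\theta_2-2r\cos\theta_1\cos\theta_2}{1-r^2}=\mu .$$

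Put $G=-RK$ for state feedback and $G=-RK\Sigma$ for output feedback. Choose $K_{22}$ so that $G_{22}\ne0$. Gaussian elimination then gives $G=B_0'A_0$ with $A_0$ and $B_0$ lower triangular. Take $A=\epsilon A_0$, $B=\epsilon B_0$ and $Q=S=I$. The remaining data are as follows.

- For state feedback, let $\operatorname{Cov}\xi(t)=\Sigma$, and put $C=I$ and $m=2$.
- For output feedback, let $\operatorname{Cov}\xi(t)=I$ and $\operatorname{Cov}w(t)=\Sigma$, and put $C=\epsilon I$ and $m=3$.

Up to a constant, the cost of $u=\mathbf F\eta$ is $\operatorname{tr}[\mathbf F'\mathbf H\mathbf F\mathbf\Sigma]+2\operatorname{tr}[\mathbf F'\mathbf G]$. Here $\mathbf\Sigma=\operatorname{Cov}\eta$ and, for $s\le t$,
$$\mathbf G(t,s)=\sum_{k=t+1}^{N}B'(A')^{k-t-1}A^{k-s}\operatorname{Cov}[x^0(s)]\,C'=\epsilon^m\big(-RK\Sigma\,\mathbf 1_{s=t}+O(\epsilon)\big).$$
As $\epsilon\to0$, we have $\mathbf H\to I_N\otimes R$ and $\mathbf\Sigma\to I_N\otimes\Sigma$. The minimum of a strictly convex quadratic over a fixed subspace is continuous in its coefficients. After substituting $\mathbf F=\epsilon^m\mathbf F_0$, the limit problem consists of $N$ copies of the static problem, with all blocks $s<t$ optimally zero. Hence
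$$\epsilon^{-2m}(\Delta_1,\Delta_2,\Delta)\to N\mu\,(p,q,1).$$

It remains to check the correlations. Under state feedback, $\alpha(t)\to|r_1|$ and $\beta(t)=|r_2|$. Under output feedback, $\tilde M(t)$ and $T(t)$ tend to $I$, while $M(t)\to\operatorname{diag}(1,1-r_1^2)$ and $\overline T(t)\to\operatorname{diag}(1,1-r_2^2)$. So $\alpha\to|r_1|$ and $\beta\to|r_2|$. In both cases the required bounds hold for small $\epsilon$. ∎

### Proof of Theorem 4

By [4] and [2], every pattern concerned has an optimal input $u=\mathbf F\eta$, and slowing a link forces certain entries of $\mathbf F$ to vanish. Let $\Gamma$ be the principal submatrix of $\mathbf H\otimes\mathbf\Sigma$ on the entries allowed by the reference pattern.

Restrict attention to the entries removed by $\mathcal L$. Let $g$ list their optimal values under the reference pattern, and let $\Omega$ be the corresponding principal submatrix of $\Gamma^{-1}$. Constrained least squares gives
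$$\Delta(\mathcal L')=g_{\mathcal L'}'\,(\Omega_{\mathcal L'})^{-1}g_{\mathcal L'}, \tag{12}$$
where the subscript selects the entries removed by $\mathcal L'$.

A *sign matrix* is a diagonal matrix with entries $\pm1$. For $X\succ0$ and a sign matrix $E$, the property $EXE\preceq\kappa X$ also implies $X\preceq\kappa EXE$. It therefore passes to $X^{-1}$, and it clearly passes to principal submatrices. By (7), so does any bound on the cosine between two complementary groups of coordinates. Two facts follow.

1. If the signs in $D$ depend only on the receiver, then $D\Omega D\preceq\kappa(\alpha)\Omega$. If the signs in $E$ depend only on the sender, then $E\Omega E\preceq\kappa(\beta)\Omega$. Both properties are inherited from $\mathbf H\otimes\mathbf\Sigma$.
2. Split the receivers into two groups, and separately split the senders into two groups. Then opposite corners have cosine at most $\alpha\beta$ in the inner product $\Omega$.

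To see the second fact, apply Lemma 2 with $\mathcal D_{11},\mathcal D_{22}$ spanned by the allowed entries in those corners and $\mathcal D_{12}=\mathcal D_{21}=\{0\}$. This bounds the cosine for the Schur complement of $\Gamma$ on the corners $(1,2)$ and $(2,1)$. Its inverse is the corresponding principal submatrix of $\Gamma^{-1}$. Relabeling the groups handles the other pair of corners.

*Part (a).* Let $E$ be a sign matrix that is constant on each $\mathcal L_l$. Its positive and negative entries lie in opposite corners of a suitable splitting. By the second fact,
$$\kappa(\alpha\beta)^{-1}\Omega\preceq E\Omega E\preceq\kappa(\alpha\beta)\Omega .$$
Average over independent uniform signs, as in [15]. The middle term becomes the block diagonal part $\Omega_0$ of $\Omega$, with one block for each $\mathcal L_l$. Inverting and using (12) proves the first claim. For $k=2$, the second fact directly gives $(1-\alpha\beta)\Omega_0\preceq\Omega\preceq(1+\alpha\beta)\Omega_0$, which proves the second claim.

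*Part (b).* Let $D$ and $E$ carry independent uniform signs, indexed by receivers and by senders respectively. Let $\Omega_r,\Omega_s,\Omega_{rs}$ be the averages of $D\Omega D$, $E\Omega E$ and $DE\Omega ED$. By (12), the quantity to be bounded is $|g'\Theta g|$, where
$$\Theta=\Omega^{-1}-\Omega_r^{-1}-\Omega_s^{-1}+\Omega_{rs}^{-1}.$$
By the first fact, the matrices in each of the pairs $(\Omega,\Omega_r)$ and $(\Omega_s,\Omega_{rs})$ are within a factor $\kappa(\alpha)$ of each other. The pairs $(\Omega,\Omega_s)$ and $(\Omega_r,\Omega_{rs})$ are within a factor $\kappa(\beta)$.

For fixed $D$ and $E$, split a vector $f$ into its four corners $f_{ij}$. In the inner product $\Omega$,
$$\begin{aligned}
\|f\|^2-\|Df\|^2-\|Ef\|^2+\|DEf\|^2&=8\big(\langle f_{11},f_{22}\rangle+\langle f_{12},f_{21}\rangle\big),\\
\|f\|^2+\|Df\|^2+\|Ef\|^2+\|DEf\|^2&=4\textstyle\sum_{i,j}\|f_{ij}\|^2.
\end{aligned}$$
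By the second fact, the first expression is at most $\alpha\beta$ times the second in absolute value. Put $\Xi=\Omega-\Omega_r-\Omega_s+\Omega_{rs}$. Averaging gives $-\delta\Omega\preceq\Xi\preceq\delta\Omega$, where
$$\delta=\alpha\beta\,(1+\kappa(\alpha))(1+\kappa(\beta))=(\kappa(\alpha)-1)(\kappa(\beta)-1).$$

Direct expansion verifies the identity
$$\Theta=(\Omega^{-1}-\Omega_s^{-1})\,\Omega\,(\Omega^{-1}-\Omega_r^{-1})+(\Omega_s^{-1}-\Omega_{rs}^{-1})\,\Omega_{rs}\,(\Omega_r^{-1}-\Omega_{rs}^{-1})-\Omega_s^{-1}\,\Xi\,\Omega_r^{-1}.$$
If $X$ and $Y$ are within a factor $\kappa$ of each other, then $\|X^{1/2}Y^{-1}X^{1/2}\|\le\kappa$ and $\|I-X^{1/2}Y^{-1}X^{1/2}\|\le\kappa-1$. The three terms therefore contribute to $|g'\Theta g|$ at most
$$\delta\,g'\Omega^{-1}g,\qquad \delta\,g'\Omega_{rs}^{-1}g,\qquad \delta\,\kappa(\alpha)\kappa(\beta)\,g'\Omega^{-1}g.$$
Each is at most $\delta\kappa(\alpha)\kappa(\beta)\Delta(\mathcal L)$, and $3\delta\kappa(\alpha)\kappa(\beta)$ is the stated constant.

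*Part (c).* With delays in $\{0,1\}$, every player knows $y(0{:}t-1)$ at time $t$, so the pattern is partially nested. The LQR completion of squares and the innovations representation give
$$\mathbf H=\mathbf U'\operatorname{diag}_t\big(H(t)\big)\mathbf U,\qquad \mathbf\Sigma=\mathbf V\operatorname{diag}_t\big(\operatorname{Cov}[\eta(t)\mid\eta(0{:}t-1)]\big)\mathbf V',$$
where $\mathbf U-I$ and $\mathbf V-I$ have delay $1$. The map $\mathbf F\mapsto\mathbf U\mathbf F\mathbf V$ is a bijection of the causal matrices that fixes every block $\mathbf F(t,t)$. It therefore preserves each pattern of zero and unit delays. The proofs of (a) and (b) now apply with the two block diagonal matrices in place of $\mathbf H$ and $\mathbf\Sigma$. The coupling of each is the largest coupling of its blocks. ∎
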